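# Rapid mixing for an exponentially weighted aggregation estimator with weak, correlated signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pollard and Yang (2019) proved that a Metropolis–Hastings chain for an exponentially weighted aggregation estimator mixes rapidly, provided every nonzero regression coefficient is large. We keep their target distribution and allow any number of small coefficients. Under Gaussian noise, an annealed chain with block moves samples the target in polynomial time if the columns with small coefficients have cumulative coherence at most $(\log p)^{-1/2-\alpha}$, for a fixed $\alpha>0$. At coherence $C(\log p)^{-1/2}$ the problem is NP-hard. A small constant coherence is allowed, at nearly polynomial cost, if either the small coefficients or the penalty weights are randomly perturbed.

## 1 Introduction

An exponentially weighted aggregate averages least squares fits over all subsets of the columns of an $n\times p$ matrix $X$ (Rigollet and Tsybakov, 2012). The average has $2^p$ terms, so it is usually approximated by sampling from the weights.

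Suppose $Y=X\theta+\epsilon$, where $\theta$ is supported on a set $T$ with $|T|\le s$. Write $\Phi_S$ for the projection onto the span of the columns in $S$. Pollard and Yang (2019) (= PY) studied the weights
$$
\pi(S)\propto p^{-D|S|}\exp\left(-\frac{\|(I-\Phi_S)Y\|^2+2\operatorname{trace}\Phi_S+4n\mathbf 1\{|S|>4s\}}{\beta}\right).\tag{1}
$$
Building on Yang, Wainwright and Jordan (2016), they constructed a chain with $1/\mathrm{gap}\le 60ps$. Their theorem needs a *beta-min* condition: every nonzero $|\theta_j|$ must exceed a large multiple of $\sqrt{(\log p)/n}$. That condition makes $\pi$ concentrate on $T$, so it excludes the cases in which there are several models worth averaging.

Zhou et al. (2022) and Chang and Zhou (2024) obtained faster rates, including dimension-free relaxation times, for targets that are unimodal on all or most of the state space. Atchadé (2021) treated warm starts when one model carries at least half the mass. For spike-and-slab posteriors with $\theta$ drawn from the prior, Montanari and Wu (2024) and Kumar et al. (2025, 2026) avoid a beta-min condition. The first of these papers needs $n$ proportional to $p$. The last needs $n\gtrsim s^{3/2}\log^2p+s\log^3p$ and a design with independent Gaussian entries.

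We consider a fixed design and a fixed support, and we let the columns with small coefficients be correlated. If their cumulative coherence is $\delta$, the log-odds for including one of them can depend on the others by an amount of order $\delta\log p$. A condition of Dobrushin type would therefore ask for $\delta\lesssim1/\log p$. However, the noise also perturbs each log-odds, by a random amount of order $\sqrt{\log p}$. We show that the interactions need only be small compared with this perturbation.

For fixed $\beta$, $D$ and accuracy, and $0<\alpha\le1/2$, the results are as follows. The times omit an additive polynomial in $n$ and $p$.

| Small coefficients | Coherence $\delta$ | Time to sample |
|---|---|---|
| none (the PY case) | no condition | $O(1)$ proposals |
| arbitrary | $(\log p)^{-1/2-\alpha}$ | $(s\log p)^{O(1/\alpha)}$ |
| arbitrary | small multiple of $(\log p)^{-1/2}$ | $(s\log p)^{O(\log\log p)}$ |
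| arbitrary | large multiple of $(\log p)^{-1/2}$ | NP-hard |
| randomly perturbed | small constant | $(s\log p)^{O(\log\log p)}$ |

The last line also holds for arbitrary coefficients if each column receives its own random value of $D$, within two percent of the original. The bound in that line is polynomial in $p$ when $s\le p^{1/\log\log p}$.

There are two limitations. When small coefficients are present we prove an approximate spectral gap, which suffices for annealing but says nothing about the worst starting state. Also, coherence is an $\ell^1$ condition, so we do not improve the sample size of Kumar et al. for independent Gaussian designs.

Strong random fields are known to help in sampling Ising models of bounded degree (Helmuth et al., 2023; El Alaoui et al., 2023). Our model has interactions of all orders, no degree bound, and fields that are not independent of the interactions. The main new step is an estimate, by the volume of a zonotope, of the probability that two independent draws disagree on a large cluster.

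## 2 Mixing times and annealing

Let $P$ be reversible with respect to a distribution $\pi$ on a finite set, with Dirichlet form
$$\mathcal D(g)=\tfrac12\sum_{S,S'}\pi(S)P(S,S')(g(S)-g(S'))^2.$$
We use inequalities of the form
$$
\operatorname{var}_\pi(g)\le\Xi\,\mathcal D(g)+\tfrac12\vartheta\,(\max g-\min g)^2\qquad\text{for all }g.\tag{2}
$$
For $\vartheta=0$ this says that $1/\mathrm{gap}(P)\le\Xi$. For small $\vartheta$ it bounds an approximate gap, as in Atchadé (2021). The following use of (2) comes from Huang et al. (2025).

**Lemma 1.** Suppose $\pi_{i-1}\le e\pi_i$ for $1\le i\le N$, and $P_i$ satisfies (2) for $\pi_i$ with constants $\Xi\ge1$ and $\vartheta_i$. Start at $S$ and run each $(I+P_i)/2$ in turn for $N'$ steps. The total variation distance from the final law to $\pi_N$ is at most
$$1-\pi_0(S)+\sum_{i=1}^N\left(e^{-N'/(4\Xi)}+\sqrt{\vartheta_i}\right).$$

*Proof.* Start stage $i$ from $\pi_{i-1}$, and let $g_k$ be the density with respect to $\pi_i$ after $k$ steps. It takes values in $[0,e]$, and its variance $v_k$ satisfies $v_0\le2$. The lazy chain is positive semidefinite, so
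$$v_{k+1}\le v_k-\tfrac12\mathcal D(g_k)\le v_k-(v_k-4\vartheta_i)/(2\Xi).$$
Hence $v_k\le2e^{-k/(2\Xi)}+4\vartheta_i$. The error in this stage is at most $\frac12\sqrt{v_{N'}}$. Markov kernels contract total variation, so the errors add. ∎

## 3 The Metropolis–Hastings chain

Put
$$\ell=D\log p,\qquad\lambda=\beta\ell,\qquad\kappa=1+2/\lambda,\qquad x_j=X_j/\sqrt n .$$
Throughout, $p\ge2$, $1\le s\le p$ and $\lambda\ge4$. The proof in PY also uses the last inequality. Thus $1<\kappa\le3/2$. We have $\pi\propto e^{-\ell H}$, where
$$H(S)=|S|+\lambda^{-1}\left(\|(I-\Phi_S)Y\|^2+2\operatorname{trace}\Phi_S+4n\mathbf 1\{|S|>4s\}\right).$$
For linearly independent sets of at most $4s$ columns, $H$ equals
$$H_0(S)=\kappa|S|+\lambda^{-1}\|(I-\Phi_S)Y\|^2.$$
With $z=(I-\Phi_{S\setminus j})x_j$, define $t_j(S)=\langle z,Y\rangle/(\sqrt\lambda\|z\|)$. Then
$$
H_0(S\cup j)-H_0(S\setminus j)=\kappa-t_j(S)^2.\tag{3}
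$$
For a nonnegative matrix $G$ with row sums less than one, write $G^+=\sum_{r\ge1}G^r$. Absolute values of matrices, and inequalities between them, are entrywise.

The sampler takes an initializer $\widehat T$ and integers $m,N,N'$.

**(A1) Descent.** Starting from $\widehat T$, make single flips that lower $H$ by at least $1/4$, until none remains. Call the result $S_0$, and define
$$U=\{j:|t_j(S_0)^2-\kappa|<0.6\},\qquad\mathbb K=\{S:S\setminus U=S_0\setminus U\}.$$
We identify $S\in\mathbb K$ with $A=S\cap U$. For any $S$, write $S^\circ$ for the member of $\mathbb K$ that agrees with $S$ on $U$. If $U$ is empty, go directly to (A4) from $S_0$.

**(A2) Block proposals.** Let $\widehat\Gamma$ be the Gram matrix of the vectors $(I-\Phi_{S_0\setminus U})x_j$, $j\in U$, scaled to unit length. Put $\widehat M=|\widehat\Gamma-I|^+$. For $h\subseteq U$ with $r=|h|\ge2$, define
$$
\widehat J_h=4\ell\sum_{\text{orderings }(i_1,\dots,i_r)\text{ of }h}\widehat M_{i_1i_2}\cdots\widehat M_{i_{r-1}i_r}.\tag{4}
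$$
Grow a set $C$ from a uniformly chosen root in $U$. Each index $j$ that is reached produces, independently for every $h\ni j$, a Poisson$(\widehat J_h/\ell)$ number of copies of $h$. The other elements of those copies are its children. If an index is repeated, or more than $m$ indices appear, propose no move. Otherwise propose $A\to A\triangle C$. Write $q(C)$ for the probability of this proposal.

**(A3) Annealing.** Draw $\zeta_1,\dots,\zeta_p$ independently and uniformly from $[1,2]$, once only. On $\mathbb K$ define
$$\pi_a(A)\propto\exp\Big(-\ell H(A)-a\ell\sum_{j\in A}\zeta_j\Big).$$
Put $a_i=(N-i)/(2s\ell)$ for $0\le i\le N$. Start at $A=\emptyset$. For $i=1,\dots,N$, run $N'$ steps of the lazy Metropolis chain for $\pi_{a_i}$ with proposal (A2).

**(A4) Release.** From the resulting state $S^\circ$, flip each index outside $U$ independently with probability $1/(1+p^2)$, obtaining $S$. Output $\widehat S=S$ with probability $p^{2|S\triangle S^\circ|}\pi(S)/\pi(S^\circ)$. Otherwise repeat (A3) and (A4).

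Under the assumptions below, the last ratio is at most one and $4\widehat M$ is substochastic. The offspring in (A2) can then be generated without listing the sets $h$. For each length $r$ and each position of $j$, take a Poisson$(4^{2-r})$ number of sequences. Extend each one in both directions from $j$ using the kernel $4\widehat M$, and discard those that are killed or repeat an index. One step of the chain thus has expected cost polynomial in $s$. We count arithmetic operations on real numbers.

## 4 An upper bound on the sampling time

We use the events of PY:
$$
\begin{aligned}
\mathcal A_n&=\{|\widehat T|\le2s,\ \|(I-\Phi_{\widehat T})X\theta\|^2\le cs\log p\},\\
\mathcal E_n&=\Big\{\max_{|S|<6s,\,j\notin S}\langle(I-\Phi_S)X_j,\epsilon\rangle^2\le nL\nu\log p\Big\},\\
\mathcal H_n&=\mathcal A_n\cap\mathcal E_n\cap\{\|\epsilon\|^2\le2n\}.
\end{aligned}
$$
The coherence of a set $W$ of columns is
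$$\delta(W)=\max_{|S|<6s,\,j\notin S}\ \sum_{i\in W\setminus j}|\langle(I-\Phi_S)x_j,x_i\rangle| .$$
Section 7 bounds $\delta(W)$ by the usual cumulative coherence, and gives an initializer for which $\mathcal H_n$ has high probability.

**Theorem 1.** Assume $D\ge4+(4L+2c)/\beta$ and the following.

1. Each column of $X$ has length $\sqrt n$, and $\|X_Sw\|^2\ge n\nu\|w\|^2$ whenever $|S|\le6s$.
2. $T$ is a disjoint union $T_0\cup W$, with $|\theta_j|\ge\theta_{\min}$ on $T_0$ and $|\theta_j|\le3\theta_{\min}$ on $W$. Here $\theta_{\min}^2=8\lambda/(n\nu^2)$.

**(a)** If $W=\emptyset$ then, on $\mathcal H_n$, the output has law exactly $\pi$, and the expected number of proposals is at most two. The Metropolis–Hastings chain whose proposal is the random set in (A4) has gap at least $1-1/p$.

**(b)** Let $\epsilon\sim N(0,I_n)$ and let $\theta_{T_0}$ be fixed. Let $\theta_W$ be independent of $\epsilon$ and uniform on an axis-parallel cube of side $\tau\theta_{\min}$, where $0\le\tau\le1$. The value $\tau=0$ means that $\theta$ is fixed. Put
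$$\omega=\max(\tau,\lambda^{-1/2}),\qquad\delta=\max(\delta(W),1/\ell),\qquad R=\frac{\omega}{K_0\delta},$$
where $K_0\ge1$ is a constant depending only on $\nu$. If $R\ge2$ and $0<\eta<1/2$, then $m,N,N'$ can be chosen so that
$$\mathbb E\left[\mathbf 1_{\mathcal H_n}\|\mathcal L(\widehat S\mid Y)-\pi\|_{\rm TV}\right]\le\eta .$$
On $\mathcal H_n$ the expected running time is at most
$$\mathrm{poly}(n,p)+(s\ell/\eta)^{K\log\ell/\log R},$$
for an absolute constant $K$.

Part (a) is the setting of Theorem 1 of PY. Part (b) is the main result. It places no lower bound on the coefficients in $W$, and $W$ may be all of $T$. The case $\tau>0$ is a smoothed analysis in the sense of Spielman and Teng (2004). The statistician can also supply the randomness.

**Corollary 1.** Replace $p^{-D|S|}$ in (1) by $\prod_{j\in S}p^{-D(1+\zeta_j/100)}$. Under assumptions 1 and 2 and the bound on $D$, the conclusions of part (b) hold for this target with $\omega=1$. They hold for every fixed $\theta$ and $\epsilon$ for which $\mathcal H_n$ occurs, with the law of $\widehat S$ taken given $\zeta$ and the expectation taken over $\zeta$.

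The proof uses four lemmas, which are proved in Section 5. In Sections 4 and 5, constants in $O(\cdot)$ depend only on $\nu$. Since $\delta\le1/K_0$, a large $K_0$ makes every $O(\delta)$ term as small as we need. In part (a), read $\delta=0$.

**Lemma 2.** On $\mathcal H_n$:

(i) The descent stops within $15s$ flips, $T_0\subseteq S_0\subseteq T$, and $U\subseteq W$. Also $t_j(S)^2\le\kappa+0.62$ for $j\in U$ and $S\in\mathbb K$.

(ii) $\pi(S)\le p^{-2|S\triangle S^\circ|}\pi(S^\circ)$ for every $S$.

(iii) In case (b), write $\log\pi_a(A)=\sum_{\gamma\subseteq A}f_\gamma$. For $h\subseteq U$ with $|h|\ge2$,
$$\sum_{\gamma\supseteq h}|f_\gamma|\le\widehat J_h\le J_h .$$
Here the $J_h$, defined for $h\subseteq W$, are nonrandom. They satisfy $\sum_{h\ni j}J_h\le\bar J$ for all $j$, where $\bar J=O(\ell\delta)$ and $1\le\bar J\le\ell$.

A *hypertree* on $C$ is a family of subsets $h\subseteq C$, each of size at least two, that connects $C$ and has $\sum_h(|h|-1)=|C|-1$. Let $\mathsf T(C)$ be the sum of $\prod_hJ_h$ over hypertrees on $C$. Let $\mathsf F(C)\ge1$ be the sum of $\prod J_{ij}$ over ordinary forests with vertex set $C$. For $B\subseteq C$ and $v\in\mathbb R^C$, put
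$$J(B)=\sum_{i\in B,\,j\in C\setminus B}J_{ij},\qquad v(B)=\sum_{j\in B}v_j,$$
$$\Psi_C(v)=\exp\Big(-\max_{B\subseteq C}\big[|v(B)|-\tfrac12J(B)\big]\Big).$$

For $A,C\subseteq U$, consider the cost $E(B)=\log\pi_a(A)-\log\pi_a(A\triangle B)$ of flipping a set $B\subseteq C$. Let $\varphi(A,C)\in\mathbb R^C$ be its Shapley (1953) value. That is, $\varphi_j$ is the mean of $E(P_j\cup j)-E(P_j)$, where $P_j$ is the set of predecessors of $j$ in a uniformly random ordering of $C$.

**Lemma 3.** On $\mathcal H_n$, the Metropolis chain for $\pi_a$ satisfies (2) with $\Xi=s(4e\ell)^m$ and
$$\vartheta_a=\sum_{C\subseteq U,\ |C|>m}4^{|C|}\frac{\mathsf T(C)}{\mathsf F(C)}\sum_A\pi_a(A)\Psi_C(\varphi(A,C)).$$

**Lemma 4.** We have $\int\Psi_C\le4^{|C|}\mathsf F(C)$ and $\sum_{C\subseteq W,\,|C|=k}\mathsf T(C)\le s(e\bar J)^k$.

**Lemma 5.** There is a constant $K_1=K_1(\nu)$ such that, for every $a\ge0$, nonempty $C\subseteq W$ and measurable $\psi\ge0$,
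$$\mathbb E\Big[\mathbf 1_{\mathcal H_n}\mathbf 1\{C\subseteq U\}\sum_A\pi_a(A)\psi(\varphi(A,C))\Big]\le\Big(\frac{K_1}{\omega\ell}\Big)^{|C|}\int_{\mathbb R^C}\psi .$$

*Proof of Theorem 1.* By Lemma 2(ii), the acceptance probability in (A4) is at most one. If $S^\circ$ has law $\pi(\cdot\mid\mathbb K)$, the probability of proposing and accepting $S$ is proportional to $\pi(S)$. From any $S^\circ$, no index is flipped with probability at least $1-1/p\ge1/2$, and that proposal is accepted. So there are at most two rounds on average. An error in the law of $S^\circ$ is multiplied by at most four in the output.

If $W=\emptyset$, then $\mathbb K=\{T\}$ and there is no error. The proposal gives each $S$ mass at least $(1-1/p)\pi(S)$. The same bound then holds for every row of the corresponding Metropolis–Hastings matrix, which proves (a).

For (b), combine Lemmas 3, 4 and 5. The factors $\mathsf F(C)$ cancel, leaving
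$$\mathbb E[\mathbf 1_{\mathcal H_n}\vartheta_a]\le s\sum_{k>m}\Big(\frac{16eK_1\bar J}{\omega\ell}\Big)^k\le s\sum_{k>m}R^{-k}\le sR^{-m}.$$
The second inequality holds for large $K_0$ because $\bar J=O(\ell\delta)$.

Consecutive annealing weights differ by a factor between $1$ and $e$, so Lemma 1 applies. By (3) and Lemma 2(i), $1-\pi_{a_0}(\emptyset)\le se^{-\ell(a_0-1)}$. Choose
$$N=\lceil2s(\ell+\log(12s/\eta))\rceil,\qquad m=\Big\lceil\frac{\log(s(12N/\eta)^2)}{\log R}\Big\rceil,\qquad N'=\lceil4\Xi\log(12N/\eta)\rceil .$$
By Jensen's inequality the expected annealing error is at most $\eta/4$. Hence the expected output error is at most $\eta$.

Finally, $2\le R\le\ell$, so $m$ is at most an absolute constant times $\log(s\ell/\eta)/\log R$. This gives the stated bound for the $NN'$ steps. ∎

## 5 Proofs of technical lemmas

In this section and the next, divide $Y$ and $\epsilon$ by $\sqrt\lambda$ and multiply $\theta$ by $\sqrt{n/\lambda}$. Then $Y=\sum_jx_j\theta_j+\epsilon$ and $\theta_{\min}=\sqrt8/\nu$. Put $b=9/\nu$, $L'=L/(\beta D)$ and $c'=c/(\beta D)$, so that $4L'+2c'\le1$.

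If $S$ and $B$ are disjoint and $|S\cup B|\le6s$, assumption 1 shows that the Schur complement $x_B^T(I-\Phi_S)x_B$ has eigenvalues at least $\nu$. In particular, for $z=(I-\Phi_S)x_j$ with $j\notin S$ and $|S|<6s$, on $\mathcal H_n$,
$$
\nu\le\|z\|^2\le1,\qquad\langle z,\epsilon\rangle^2\le\nu L'\le\nu/4.\tag{5}
$$

Let $d_j=\|(I-\Phi_{T_0})x_j\|$, and let $\Gamma$ be the Gram matrix of the unit vectors $(I-\Phi_{T_0})x_j/d_j$, $j\in W$. Define $y_j=d_j\widetilde\theta_j$ for $j\in W$, where $\widetilde\theta$ is the least squares estimator on $T$. By (5), $|\widetilde\theta_j-\theta_j|\le1/(2\sqrt\nu)$, so $\|y\|_\infty\le b$ on $\mathcal H_n$.

The matrix $G=|\Gamma-I|$ has row sums at most $\delta/\nu$. For $A\subseteq W$ and $i,j\in W\setminus A$, put $\Gamma_{ij|A}=\Gamma_{ij}-\Gamma_{iA}\Gamma_{AA}^{-1}\Gamma_{Aj}$. The Neumann series gives
$$
|\Gamma_{ij|A}-\mathbf 1\{i=j\}|\le G^+_{ij}.\tag{6}
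$$
Define $M=(2G^+)^+$. It is nonrandom and symmetric, with row sums $O(\delta)$. For $j\notin A$ we have $t_j(T_0\cup A)=\sum_{i\notin A}\Gamma_{ji|A}y_i/\sqrt{\Gamma_{jj|A}}$. Thus, for all $A\subseteq W$ and $j\in W$,
$$
t_j(T_0\cup A)=\sum_{i\in W}k_{ji}y_i,\qquad k_{jj}=1-O(\delta),\qquad|k_{ji}|\le M_{ji}\ \ (i\ne j).\tag{7}
$$
The coefficients depend on $A$ but not on $y$. Consequently
$$
|t_j(T_0\cup A)^2-y_j^2|\le0.01\qquad\text{if }\|y\|_\infty\le2b.\tag{8}
$$

### Proof of Lemma 2

We first adapt two estimates of PY. Let $|S|\le5s$, and write $z_j=(I-\Phi_{S\setminus j})x_j$.

Suppose $B=T_0\setminus S$ is nonempty. Since $\|x_B^T(I-\Phi_S)x_B\theta_B\|\ge\nu\|\theta_B\|$, some $j\in B$ has $|\langle z_j,x_B\theta_B\rangle|\ge\sqrt8$. For that $j$,
$$
|t_j(S)|\ge\sqrt8-\tfrac12-\delta b\ge2.\tag{9}
$$
If instead $T_0\subseteq S$, then every $j\notin T$ has
$$
|t_j(S)|\le\tfrac12+\delta b/\sqrt\nu\le0.6.\tag{10}
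$$

*Part (i).* Put $r_T=\|(I-\Phi_T)Y\|^2$. Adding one column at a time in (5) gives $\|(\Phi_{S'}-\Phi_S)\epsilon\|^2\le L'|S'\setminus S|$ for nested sets of size at most $6s$. Comparing $S$ and $T$ with $S\cup T$ yields
$$H_0(S)-r_T\ge(\kappa-\tfrac14)|S|\qquad(|S|\le5s),$$
$$H_0(\widehat T)-r_T\le2\kappa s+(\sqrt{c's}+\sqrt{L's})^2\le(2\kappa+\tfrac34)s .$$
By induction, every iterate has size at most $11s/3<4s$, so $H=H_0$ at the iterates and their neighbours. There are at most $4(2\kappa+3/4)s\le15s$ flips.

By (3), (9) and (10), the descent can stop only when $T_0\subseteq S_0\subseteq T$. Inequality (10) at $S_0$, and inequality (9) at $S_0\setminus j$ for $j\in T_0$, show that $U\subseteq W$. By (8), each $t_j^2$ with $j\in W$ varies by at most $0.02$ over sets between $T_0$ and $T$. This proves (i).

*Part (ii).* At $S_0$, a flip of $j\in W\setminus U$ changes $H$ by at least $0.6$ in absolute value. The change is an increase, because the descent has stopped. Therefore, at any set between $T_0$ and $T$, restoring such a $j$ to its status in $S_0$ lowers $H$ by at least $0.58$.

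If $|S|\le4s$, move from $S$ to $S^\circ$ in three phases. Add the missing members of $T_0$ using (9), delete the members of $S\setminus T$ using (10), and correct the indices in $W\setminus U$. Every flip lowers $H_0$ by at least $0.58$.

If $|S|>4s$, then $\operatorname{trace}\Phi_S\ge|T|$ and $r_T\le2n/\lambda$, so $H(S)-H(T)\ge|S|-|T|$. Each deletion on the way from $T$ to $S^\circ$ raises $H$ by at most $0.62<1$. Hence
$$
H(S)-H(S^\circ)\ge|S|-2|T|+|S^\circ|\ge\tfrac12|S|+|S^\circ|.\tag{11}
$$
In both cases $H(S)-H(S^\circ)\ge\frac12|S\triangle S^\circ|$. Part (ii) follows because $D\ge4$.

*Part (iii).* Put $v_j=t_j(S_0\setminus U)$ for $j\in U$, so that $|v_j|\le3/2$. Apart from constant and linear terms, $\log\pi_a(A)$ equals
$$\ell\,v_A^T\widehat\Gamma_{AA}^{-1}v_A=\ell\sum_{r\ge0}\ \sum_{i_0,\dots,i_r\in A}v_{i_0}v_{i_r}\prod_{k=1}^r(I-\widehat\Gamma)_{i_{k-1}i_k}.$$
By (6), $|\widehat\Gamma-I|\le2G^+$, so the series converges absolutely and $\widehat M\le M$. For $|\gamma|\ge2$, the coefficient $f_\gamma$ collects the walks that visit exactly the set $\gamma$.

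Cut a walk that visits all of $h$ at its first visits to the elements of $h$. The middle pieces contribute at most the sum in (4). The initial and final pieces each contribute at most $1+O(\delta)\le4/3$. Since $(3/2)^2(4/3)^2=4$, we get $\sum_{\gamma\supseteq h}|f_\gamma|\le\widehat J_h$.

Define $J_h$ by (4) with $M$ in place of $\widehat M$. Summing over the position of $j$ in the ordering gives
$$\sum_{h\ni j}J_h\le4\ell\sum_{r\ge2}r\,O(\delta)^{r-1}=O(\ell\delta).$$
Since $1/\ell\le\delta\le1/K_0$, we can choose $\bar J=O(\ell\delta)$ in $[1,\ell]$. ∎

### Proof of Lemma 3

We use a cluster representation for two independent copies, in the manner of Chayes, Machta and Redner (1998) and Houdayer (2001).

**The clusters.** Draw $A,A'$ independently from $\pi_a$ and put $V=A\triangle A'$. For each $\gamma$ with $|\gamma\cap V|\ge2$, define
$$F_\gamma=f_\gamma(\mathbf 1\{\gamma\subseteq A\}+\mathbf 1\{\gamma\subseteq A'\}).$$
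At most one indicator is nonzero, so $|F_\gamma|\le|f_\gamma|$. Independently, declare each such $\gamma$ closed with probability $\exp(-F_\gamma-2|f_\gamma|)$, and open otherwise. The *clusters* are the connected components of $V$ formed by the sets $\gamma\cap V$ with $\gamma$ open.

Replacing $(A,A')$ by $(A\triangle C,A'\triangle C)$, for a cluster $C$, preserves the joint probability of the pair and the open sets. To see this, consider the factor that each $\gamma$ contributes.

- If $|\gamma\cap V|\le1$, its factor is unaffected by the swap.
- If $\gamma$ is closed, its factor is the constant $e^{-2|f_\gamma|}$.
- If $\gamma$ is open, then $\gamma\cap V$ lies inside $C$ or outside $C$, so $F_\gamma$ is unchanged.

**The probability of a cluster.** Let $\operatorname{conn}(C)$ be the probability that the sets $\gamma\cap C$ connect $C$ when each $\gamma$ is retained independently with probability $\min(1,3|f_\gamma|)$. Let $\partial$ be the sum of $|f_\gamma|$ over those $\gamma$ that meet both $C$ and $V\setminus C$. All of those must be closed if $C$ is a cluster, so
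$$\mathbb P(C\text{ is a cluster}\mid A,A')\le\mathbf 1\{C\subseteq V\}\,e^{-\partial}\operatorname{conn}(C).$$

Compare the conditional laws on $C$ given the outside states $A\setminus C$ and $A'\setminus C$. Their log-weights differ by a function of oscillation at most $\partial$, so their ratio is at most $e^\partial$. Summing over $A'$ now gives, for each fixed state $Z$,
$$
\mathbb P(A=Z,\ C\text{ is a cluster})\le\operatorname{conn}(C)\,\frac{\pi_a(Z)\pi_a(Z\triangle C)}{\sum_{B\subseteq C}\pi_a(Z\triangle B)}.\tag{12}
$$

Next we show that
$$
\operatorname{conn}(C)\,\mathsf F(C)\le4^{|C|-1}\mathsf T(C).\tag{13}
$$
Fix a forest on $C$, and suppose the retained sets connect $C$. Examine them in turn. Whenever one meets at least two current components, select one of its points from each component it meets, and add the selected set $h$. This completes the forest to a hypertree, using a different retained set for each $h$.

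By a union bound and Lemma 2(iii), $\operatorname{conn}(C)$ is at most the sum of $\prod_h3J_h$ over all completions. Multiply by the weight of the forest and sum over forests. Each edge of a hypertree receives total weight at most $4J_h$, which proves (13).

The same argument gives $\operatorname{conn}(C)\le4^{|C|}\widehat{\mathsf T}(C)$, where $\widehat{\mathsf T}$ is defined from $\widehat J$. Given a root in $C$, with $|C|\le m$, the process (A2) produces a specified hypertree on $C$ with probability
$$
\prod_h\frac{\widehat J_h}{\ell}\ \prod_{j\in C}\exp\Big(-\sum_{h'\ni j}\frac{\widehat J_{h'}}{\ell}\Big)\ge(e\ell)^{-|C|}\prod_h\widehat J_h.\tag{14}
$$
Therefore $\operatorname{conn}(C)\le\Xi\,q(C)$ whenever $|C|\le m$.

**Small clusters.** Condition on the open sets and on the orbit of $(A,A')$ under cluster swaps. Then $A$ is uniform on a cube with one coordinate for each cluster, and $A'$ is the opposite vertex. The Poincaré inequality for the cube gives, conditionally,
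$$\mathbb E(g(A)-g(A'))^2\le4\operatorname{var}g(A)\le\sum_C\mathbb E(g(A)-g(A\triangle C))^2 .$$
Use this bound when all clusters have size at most $m$. The fraction in (12) is at most $\min(\pi_a(Z),\pi_a(Z\triangle C))$. Hence these orbits contribute at most $\Xi\,\mathcal D(g)$ to $\operatorname{var}_{\pi_a}(g)=\frac12\mathbb E(g(A)-g(A'))^2$.

It remains to show that a larger cluster occurs with probability at most $\vartheta_a$.

**Large clusters.** Fix $Z$ and $C$. Let $E$ be the cost of flipping from $Z$, and let $\varphi=\varphi(Z,C)$. The mixed second differences of $E$ are bounded by $J_{ij}$.

For $j\in B$, replacing $P_j$ by $P_j\cap B$ changes the increment of $E$ by at most $\sum_{i\in P_j\setminus B}J_{ij}$. The new increments sum to $E(B)$. Averaging over orderings gives
$$|E(B)-\varphi(B)|\le\tfrac12J(B),\qquad E(C)=\varphi(C).$$

The fraction in (12) is symmetric under $Z\leftrightarrow Z\triangle C$. At the cost of a factor two, we may therefore sum only over $Z$ with $E(C)\ge0$. For every $B$, the fraction is at most $\pi_a(Z)e^{E(B)-E(C)}$, and for these $Z$,
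$$E(B)-E(C)\le\min\{\varphi(B),-\varphi(C\setminus B)\}+\tfrac12J(B).$$
Minimizing over $B$ bounds the fraction by $\pi_a(Z)\Psi_C(\varphi)$. Now apply (13) and sum over $|C|>m$. ∎

### Proof of Lemma 4

Let $\mathcal Z\subseteq\mathbb R^C$ be the Minkowski sum, over pairs $i<j$, of the segments with endpoints $\pm\frac12J_{ij}(e_i-e_j)$. By convex duality, the $\ell^1$ distance from $v$ to $\mathcal Z$ equals
$$\max_{\|g\|_\infty\le1}\Big(\langle v,g\rangle-\tfrac12\sum_{i<j}J_{ij}|g_i-g_j|\Big).$$
With $B_u=\{g>u\}$ and $B'_u=\{g<-u\}$, the expression being maximized is
$$\int_0^1\Big(v(B_u)-\tfrac12J(B_u)-v(B'_u)-\tfrac12J(B'_u)\Big)du\le-2\log\Psi_C(v).$$
So some $z\in\mathcal Z$ satisfies $\Psi_C(v)\le e^{-\|v-z\|_1/2}$.

Let $\xi_j$ be independent exponential variables with mean two. The last bound is the probability that $|v_j-z_j|\le\xi_j$ for all $j$. Thus
$$\int\Psi_C\le\mathbb E\operatorname{vol}\Big(\mathcal Z+\prod_{j\in C}[-\xi_j,\xi_j]\Big).$$

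The volume of a Minkowski sum of segments in $\mathbb R^k$ is the sum of the absolute determinants of all $k$-subsets of their edge vectors (Shephard, 1974). Here the vectors are $J_{ij}(e_i-e_j)$ and $2\xi_je_j$. A nonzero determinant corresponds to a forest with one root in each component, and its absolute value is $\prod J_{ij}\prod_{\text{roots}}2\xi_j$.

After taking expectations and summing over roots, a component with $r$ vertices contributes a factor $4r\le4^r$. This proves the first assertion.

For the second, run the process (A2) on $W$ from a fixed root $j$, with intensities $J_h/\bar J$ and no size limit. As in (14), it produces each $C\ni j$ with probability at least $(e\bar J)^{-|C|}\mathsf T(C)$. These probabilities sum to at most one. Sum over the at most $s$ roots. ∎

### Proof of Lemma 5

The idea is related to the isolation arguments of Beier and Vöcking (2006). We shift the random parameters in a direction that makes $A$ more probable, and average over the size of the shift. Put $k=|C|$, and let $\sigma_j=1$ for $j\in A$ and $\sigma_j=-1$ otherwise.

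**Case 1: $a\ge\omega/100$.** Condition on everything except $\zeta_C$. For $w\in[0,1]^C$, put $\zeta'_j=\zeta_j-\sigma_jw_j$ on $C$. This change does not decrease $\pi_a(A)$, and it adds $a\ell w$ to $\varphi(A,C)$.

Averaging over $w$ and changing variables bounds the conditional expectation by
$$\int_{[0,3]^C}\sum_A\pi_a^{\zeta'}(A)\int_{[0,1]^C}\psi\big(\varphi^{\zeta'}(A,C)-a\ell w\big)\,dw\,d\zeta'_C\le\Big(\frac3{a\ell}\Big)^k\int\psi .$$

**Case 2: $a<\omega/100$.** Condition on $\zeta$. We now use the randomness of $y$.

The Gaussian part of $y$ has covariance $\Gamma^{-1}/\lambda$, whose eigenvalues are at least $1/(2\lambda)$. It therefore has an independent $N(0,I/(2\lambda))$ summand. If $\tau>0$, the other part of $y$ has independent coordinates, uniform on intervals of length at least $\tau$. Keep the uniform summand if $\omega=\tau$, keep the $N(0,I/(2\lambda))$ summand otherwise, and condition on the rest. Then $y$ has a density $\rho=\prod_j\rho_j$, with each $\rho_j$ unimodal and at most $1/\omega$.

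*A fixed state space.* The set $U$ depends on $y$, so we pass to all subsets of $W$. For $y\in\mathbb R^W$ and $A\subseteq W$, define
$$\pi^y(A)\propto\exp\Big(\ell\Big[(\Gamma y)_A^T\Gamma_{AA}^{-1}(\Gamma y)_A-\sum_{j\in A}(\kappa+a\zeta_j)\Big]\Big).$$
Its conditional log-odds for including $j$ are $\ell(t_j^2-\kappa-a\zeta_j)$, with $t_j$ given by (7). If $\|y\|_\infty\le2b$, they lie within $0.03\ell$ of $\ell(y_j^2-\kappa)$. Write $\varphi^y$ for the Shapley value under $\pi^y$. Define
$$U(y)=\{j:|y_j^2-\kappa|\le0.7\},$$
and let $\mathbb K(y)$ consist of the sets that agree with $\{j:y_j^2>\kappa\}$ outside $U(y)$.

Now identify $S\in\mathbb K$ with $S\cap W$. On $\mathcal H_n$ we have $U\subseteq U(y)$, $\mathbb K\subseteq\mathbb K(y)$ and $\pi_a=\pi^y(\cdot\mid\mathbb K)$. Under $\pi^y$, each index of $W\setminus U$ disagrees with $S_0$ with probability at most $e^{-\ell/2}\le p^{-2}$. Hence $\pi^y(\mathbb K)\ge1/2$.

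Call $(y,A)$ *admissible* if $\|y\|_\infty\le b$, $C\subseteq U(y)$ and $A\in\mathbb K(y)$. The expectation we must bound is at most $2\mathcal I$, where
$$\mathcal I=\sum_A\int\mathbf 1\{(y,A)\text{ admissible}\}\,\rho(y)\,\pi^y(A)\,\psi(\varphi^y(A,C))\,dy .$$

*The shift.* If $\|y\|_\infty\le2b$ and $y_j^2\ge1/4$, then (7) gives, at every state,
$$
\frac13\le y_j\frac{\partial t_j^2}{\partial y_j}=O(1),\qquad\Big|y_i\frac{\partial t_j^2}{\partial y_i}\Big|\le12b^2M_{ji}\quad(i\ne j).\tag{15}
$$
Put $r=\omega/(800b^2)$. For $w\in[0,r]^C$, extended by zero to $W$, define
$$u=(I-36b^2M)^{-1}w,\qquad y_j^w=y_je^{\sigma_ju_j}.$$
The inverse matrix is $I$ plus a symmetric nonnegative matrix with row sums $O(\delta)$. So $0\le u_j\le2r$ and $\|u\|_1\le2rk$. If $\|y\|_\infty\le b$, the shift changes each $y_j^2$ by at most $0.01$.

Let $(y,A)$ be admissible and $j\in U(y)$, so that $y_j^2\ge0.3$. Along the path $y^{\xi w}$, $0\le\xi\le1$, inequality (15) gives
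$$\sigma_j\frac{d\,t_j^2}{d\xi}\ge\tfrac13u_j-12b^2(Mu)_j=\tfrac13w_j\ge0 .$$
Thus no flip away from $A$ inside $U(y)$ becomes cheaper, whatever the other coordinates are. It follows that
$$\pi^{y^w}(A\mid\mathbb K(y))\ge\pi^y(A\mid\mathbb K(y)).$$
The indices outside $U(y)$ keep log-odds of the same sign and of magnitude at least $\ell/2$, so $\pi^{y^w}(\mathbb K(y))\ge1/2$. Therefore
$$
\pi^y(A)\le2\pi^{y^w}(A).\tag{16}
$$

*Averaging.* Insert (16) into $\mathcal I$, average over $w$, and substitute $y'=y^w$. The Jacobian costs at most $e^{2rk}\le2^k$.

Let $\bar u$ be the value of $u$ at $w=r\mathbf 1_C$. For admissible $(y,A)$ we have $|y'_j-y_j|\le2b\bar u_j$, so
$$\rho(y)\le\rho^*(y'):=\prod_j\ \sup_{|v-y'_j|\le2b\bar u_j}\rho_j(v).$$
This function depends on neither $A$ nor $w$. By unimodality,
$$\int\rho^*\le\prod_j(1+4b\bar u_j/\omega)\le e^{8brk/\omega}\le2^k.$$
We obtain
$$
\mathcal I\le2\Big(\frac2r\Big)^k\int\rho^*(y')\sum_A\pi^{y'}(A)\Big[\int\psi\big(\varphi^{(y')^{-w}}(A,C)\big)dw\Big]dy',\tag{17}
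$$
where the inner integral is over those $w\in[0,r]^C$ for which $((y')^{-w},A)$ is admissible.

If there is one such $w$, then (15) applies for all $j\in C$ throughout the cube $[0,r]^C$. Each $\varphi_j$ is an average of terms $\sigma_j\ell(t_j^2-\kappa-a\zeta_j)$. So the Jacobian matrix of $w\mapsto-\varphi/\ell$ is a diagonal matrix with entries at least $1/3$, plus a matrix with absolute row sums $O(\delta)\le1/12$.

The average of this Jacobian along any segment has the same form and is invertible. Hence $w\mapsto\varphi$ is injective on the cube. By Gershgorin's theorem, its Jacobian determinant has absolute value at least $(\ell/4)^k$.

The bracket in (17) is therefore at most $(4/\ell)^k\int\psi$. Since $\sum_A\pi^{y'}(A)=1$, we conclude that $\mathcal I\le2(16/(r\ell))^k\int\psi$. ∎

### Proof of Corollary 1

Add $1/100$ to every $a_i$, and use the new target in (A4). The last annealing distribution is then the new target conditioned on $\mathbb K$.

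The extra penalty changes the cost of a flip by at most $0.02$. Both the margin $0.58$ and inequality (11) leave room for this, so Lemma 2(ii) holds for the new target. Only Case 1 of Lemma 5 is needed, with $\omega=1$, and that case uses no randomness other than $\zeta$. The rest of the proof of Theorem 1 is unchanged. ∎

## 6 A lower bound on the sampling time

Theorem 1 gives quasi-polynomial time up to a coherence of order $\omega$. The next result shows that this order cannot be improved.

**Theorem 2.** Fix $\nu=0.9$, $L=6$, $c=54$, $\beta>0$ and $D\ge4+132/\beta$. There is an absolute constant $K_2$ with the following property. Fix $\tau\in[0,K_2^{-2}]$. Suppose a randomized algorithm attains the error bound of Theorem 1(b), with $\eta=1/10$, whenever assumptions 1 and 2 hold and $\delta(W)\le K_2\omega$. If it runs in polynomial (respectively quasi-polynomial) time, then every problem in NP has a bounded-error randomized polynomial (respectively quasi-polynomial) time algorithm. Real inputs are supplied to whatever precision the algorithm requests.

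*Proof.* Maximum cut is APX-hard on cubic graphs (Alimonti and Kann, 2000). So, for some $g>0$, it is NP-hard to find a cut within $gp$ of the maximum in a cubic graph on $p$ vertices.

Given such a graph, with $p$ large, take $n=s=p$ and $T=W=[p]$. Put $\alpha=K_2\omega/4\le1/(4K_2)$. Choose unit columns whose Gram matrix $\Gamma$ is $I$ plus $\alpha$ times the adjacency matrix. By Theorem 3 below, assumption 1 holds, $\delta(W)\le4\alpha=K_2\omega$, and $\mathbb P(\mathcal H_n)\to1$.

Put $u^2=\kappa/(1-3\alpha)$, and centre the cube for $\theta$ at $\theta^0=u\mathbf 1/(1+3\alpha)$. Then assumption 2 holds and $\Gamma\theta^0=u\mathbf 1$. Let $Y^0=\sum_jx_j\theta_j^0$. If $S$ contains $e(S)$ edges, then $\operatorname{cut}(S)=3|S|-2e(S)$, and
$$\|\Phi_SY^0\|^2=u^2\mathbf 1^T\Gamma_{SS}^{-1}\mathbf 1=\kappa|S|+u^2\alpha\operatorname{cut}(S)+O(\alpha^2p).$$
On $\mathcal H_n$ we have $\|Y-Y^0\|=O(\omega\sqrt p)$, while $\|Y^0\|=O(\sqrt p)$. Therefore, uniformly in $S$,
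$$H(S)=\|Y\|^2-u^2\alpha\operatorname{cut}(S)+O((\alpha^2+\omega)p).$$

The remainder is $O(\alpha p/K_2)$. For large $K_2$, every cut more than $gp$ below the maximum has $H(S)\ge\min H+\alpha gp/2$. These cuts have total mass at most $2^pe^{-\ell\alpha gp/2}$, which tends to zero because $\ell\alpha\to\infty$. Simulating $\theta$ and $\epsilon$ and running the algorithm thus finds a cut within $gp$ of the maximum with probability at least $0.9-o(1)$. ∎

## 7 Choice of initializer

We need an initializer that works without a beta-min condition. The cumulative coherence of Tropp (2004) is
$$\chi=\max_{|S|\le6s,\ j\notin S}\ \sum_{i\in S}|\langle x_i,x_j\rangle| .$$
Let $\widehat T$ result from $s$ steps of orthogonal matching pursuit. That procedure starts from $S=\emptyset$ and repeatedly adds the $j\notin S$ that maximizes $|\langle x_j,(I-\Phi_S)Y\rangle|$. The following argument is standard; compare Cai and Wang (2011). We return to the original units.

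**Theorem 3.** Suppose the columns have length $\sqrt n$, $\chi\le1/10$ and $\epsilon\sim N(0,I_n)$. Then assumption 1 holds with $\nu=0.9$, and $\delta(W)\le\chi/(1-\chi)$ whenever $|W|\le s$. For every $s$-sparse $\theta$, the event $\mathcal H_n$ with $L=6$ and $c=54$ has probability at least $1-1/p-e^{-0.15n}$.

*Proof.* By Gershgorin's theorem, the Gram matrix of at most $6s$ of the $x_j$ has eigenvalues in $[0.9,1.1]$. For $|S|<6s$ and $j\notin S$, the regression coefficients of $x_j$ on $x_S$ have $\ell^1$ norm at most $\chi/(1-\chi)\le1/9$. Hence $\delta(W)\le\chi+\chi^2/(1-\chi)=\chi/(1-\chi)$.

With the stated probability, $\max_j|\langle x_j,\epsilon\rangle|\le2\sqrt{\log p}$ and $\|\epsilon\|^2\le2n$. Then $|\langle(I-\Phi_S)x_j,\epsilon\rangle|\le2.23\sqrt{\log p}$, which gives $\mathcal E_n$.

At a step of the pursuit, let $v=\sqrt n\max_{j\notin S}|\theta_j|$. The maximizing index has score at least $(0.9-1/9)v-2.23\sqrt{\log p}$. Every index outside $T$ has score at most $v/9+2.23\sqrt{\log p}$. So a new member of $T$ is selected whenever $v>7\sqrt{\log p}$.

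Since $v$ never increases, $v\le7\sqrt{\log p}$ after $s$ steps. Thus $\|(I-\Phi_{\widehat T})X\theta\|^2\le1.1\cdot49\,s\log p\le54s\log p$. ∎
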